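\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem $\mathbf{(P)}$}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathcal{C}}

\title[Noether's theorem with time delays and the exponent $1/3$]
{Variational problems of Herglotz type with time delays:
Noether's first theorem and the critical exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Santos, Martins and Torres proved Noether's first theorem for problems of Herglotz type with one time delay, along $C^2$ extremals that satisfy two additional equations. We prove a conservation law, with a memory term, that needs neither equation, allows any finite set of delays, and holds for extremals of class $C^{1,\alpha}$ with $\alpha>1/3$. Their theorem is a corollary. The exponent is optimal: there is one cubic polynomial Lagrangian which, for almost every triple of delays, has an extremal that belongs to $C^{1,\alpha}$ for all $\alpha<1/3$ and joins two uniform motions of different energies.
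\end{abstract}

\maketitle

\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action is the terminal value $z(b)$ of a solution of $\dot z=L(t,x,\dot x,z)$. The dependence of $L$ on $z$ makes room for dissipation. Symmetries still yield conserved quantities once an integrating factor is inserted, as Georgieva and Guenther showed \cite{GG}.

Noether's theorem with a time delay was studied by Frederico and Torres \cite{FT}. Lipschitz extremals were considered in \cite{FOT}, where a DuBois--Reymond condition is taken as an assumption. For problems of Herglotz type with one delay, Santos, Martins and Torres \cite{SMT} obtained conservation along those $C^2$ extremals that satisfy two further equations. A later statement \cite[Corollary~3.13]{SMT2} drops these equations and keeps the same quantity, but the examples in Section~\ref{sec:ex} show that the quantity has to be changed.

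For smooth trajectories and Lagrangians independent of $z$, the necessary change is known. Dorodnitsyn, Kozlov and Meleshko \cite{DKM} showed that a symmetry leads in general to a differential--difference relation. Heredia and Llosa \cite{HL} found, for nonlocal Lagrangians and $C^\infty$ trajectories, conserved quantities that contain an integral along the trajectory. We call this integral the memory term.

When velocities are delayed, the memory term of the energy involves $\ddot x$, whereas extremals need not have a second derivative. Our aim is to find out how much regularity the conservation law requires. Fix delays $0=\tau_0<\tau_1<\dots<\tau_m=\tau<b-a$, and write
\[
v=\dot x,\qquad x_j(t)=x(t-\tau_j),\qquad v_j(t)=v(t-\tau_j),
\]
$X=(x_0,\dots,x_m)$ and $V=(v_0,\dots,v_m)$.

\begin{problem}
Let $L$ be of class $C^1$. Extremize $z(b)$ over the Lipschitz functions $x:[a-\tau,b]\to\R^N$ and $z:[a,b]\to\R$ such that
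\[
\dot z(t)=L\bigl(t,X(t),V(t),z(t)\bigr)\quad\text{for a.e. }t\in[a,b],
\]
where $z(a)$, $x(b)$ and the restriction of $x$ to $[a-\tau,a]$ are prescribed.
\end{problem}

We show that the critical H\"older exponent of the velocity is $1/3$. Above it, the memory term exists as a limit and Noether's theorem holds for all delays. Below it, conservation of energy fails for a fixed polynomial Lagrangian and almost every triple of delays. The failure is seen between times at which the motion is uniform and the memory term vanishes, so it does not depend on how that term is regularized.

For the positive result we combine the memory term of \cite{HL} with the symmetric integral of Russo and Vallois \cite{RV} and its cubic remainder \cite{ER}. The same mechanism underlies the conservative half of Onsager's conjecture \cite{CET,DR} and its extension to systems of conservation laws \cite{GMS}. The negative result takes most of the work. It is in the spirit of the counterexamples of Whitney \cite{Whitney} and Kupka \cite{Kupka} to the Morse--Sard property, the first of which uses a function of limited smoothness and the second an infinite-dimensional space. Here the Lagrangian is a polynomial in finitely many variables, and the delays supply the infinitely many degrees of freedom. We know of no earlier example of this kind.

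Section~\ref{sec:rev} fixes notation and recalls the theorem of \cite{SMT}. Section~\ref{sec:main} contains the Euler--Lagrange equation (Theorem~\ref{thm:EL}), a DuBois--Reymond condition (Theorem~\ref{thm:DR}), Noether's first theorem (Theorem~\ref{thm:N}) and the optimality of the exponent (Theorem~\ref{thm:sharp}). The last of these is proved in Section~\ref{sec:sharp}. Two elementary examples are given in Section~\ref{sec:ex}.

\section{Review of Noether's first theorem with one time delay}
\label{sec:rev}

Unless arguments are displayed, $L$ and its partial derivatives are evaluated at $(t,X(t),V(t),z(t))$. On $[a,b]$ put
\[
\lambda(t)=e^{-\int_a^tL_z\,ds},\qquad G^j=\lambda L_{x_j},\qquad P^j=\lambda L_{v_j},
\]
and let $G^j=P^j=0$ outside $[a,b]$. Define
\[
p(t)=\sum_{j=0}^mP^j(t+\tau_j),\qquad H=\lambda L-p\cdot v.
\]
Up to sign, $H$ is the local part of the energy. The Euler--Lagrange equation is
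\begin{equation}\label{eq:EL}
\dot p(t)=\sum_{j=0}^mG^j(t+\tau_j).
\end{equation}

Consider transformations $\bar t=t+\epsilon\sigma+o(\epsilon)$, $\bar x=x+\epsilon\xi+o(\epsilon)$. We evaluate the generators along the trajectory, and write $\sigma_j(t)=\sigma(t-\tau_j)$ and $\xi_j(t)=\xi(t-\tau_j)$. In \cite{SMT}, invariance means that the transformed Lagrangian, multiplied by $d\bar t/dt$, has zero derivative at $\epsilon=0$, and the generators are taken to vanish before time $a$.

\begin{theorem}[Noether's first theorem with one delay \cite{SMT}]\label{thm:old}
Let $m=1$ and let the problem be invariant. Let $x\in C^2$ satisfy \eqref{eq:EL} on $[a,b-\tau]$ and on $[b-\tau,b]$, and let the partial derivatives of $L$ be differentiable along $C^2$ trajectories. If
\begin{equation}\label{eq:extra}
G^1\cdot v_1+P^1\cdot\dot v_1=0,\qquad
G^1\cdot\xi_1+P^1\cdot(\dot\xi_1-\dot\sigma_1v_1)=0
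\end{equation}
on $[a,b]$, then $p\cdot\xi+\sigma H$ is constant on each of the two intervals.
\end{theorem}

\section{Main results}
\label{sec:main}

We start with the standard first-order condition, in a form suited to Lipschitz trajectories.

\begin{definition}[Generalized extremals]
A Lipschitz trajectory $x$, together with its $z$, is an extremal on a closed interval $I\subset[a,b]$ if $p$ agrees a.e.\ on $I$ with a Lipschitz function that satisfies \eqref{eq:EL} a.e. On $I$, the letter $p$ then denotes this function.
\end{definition}

\begin{theorem}[Euler--Lagrange equation]\label{thm:EL}
Every solution of $(P)$ is an extremal on $[a,b]$.
\end{theorem}

\begin{proof}
Let $\hat x$ be Lipschitz and vanish on $[a-\tau,a]$ and at $b$. The corresponding variation $\hat z$ satisfies $\hat z(a)=\hat z(b)=0$ and
$(\lambda\hat z)'=\sum_j(G^j\cdot\hat x_j+P^j\cdot\hat x_j')$.
Integrating and shifting the variable, we get
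\[
\int_a^b\Bigl(\sum_jG^j(t+\tau_j)\cdot\hat x(t)+p(t)\cdot\hat x'(t)\Bigr)dt=0.
\]
This is \eqref{eq:EL} in the sense of distributions, and its right-hand side is bounded.
\end{proof}

Extend $v$ by even reflection at the ends of $[a-\tau,b]$. For $h>0$, our substitute for $\ddot x$ is
\[
D_hv(t)=\frac{v(t+h)-v(t-h)}{2h}.
\]
All limits in $h$ are taken as $h\to0^+$. Put $\Delta(t)=V(t+h)-V(t)$, and let
\begin{equation}\label{eq:E}
E_h=L(V+\Delta)-L(V)-\tfrac12\bigl(L_V(V)+L_V(V+\Delta)\bigr)\cdot\Delta,
\end{equation}
where the arguments $t,X(t),z(t)$ are kept fixed. We use three alternative regularity assumptions:
\begin{description}
\item[$(R1)$] $v$ is absolutely continuous;
\item[$(R2)$] $L\in C^2$, and $L$ is a polynomial of degree at most two in $V$;
\item[$(R3)$] $L\in C^{2,1}_{\rm loc}$, and $\int_{a-\tau}^{b-h}|v(t+h)-v(t)|^3dt=o(h)$.
\end{description}
The condition on $v$ in $(R3)$ holds if $x\in C^{1,\alpha}$ with $\alpha>1/3$. Assumption $(R2)$ places no restriction on the Lipschitz trajectory $x$. Finally, set
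\[
\theta_h^j=G^j\cdot v_j+P^j\cdot D_hv_j,\qquad
\Theta_h(t)=\lambda L_t+\sum_{j=0}^m\bigl(\theta_h^j(t)-\theta_h^j(t+\tau_j)\bigr).
\]
The next theorem gives a weak form of the equation $\dot H=\lim\Theta_h$.

\begin{theorem}[DuBois--Reymond condition]\label{thm:DR}
Let $x$ be an extremal on $I$, let $\sigma$ be Lipschitz on $I$, and let $t_1<t_2$ be Lebesgue points of $V$ in $I$. If $L\in C^2$, then
\begin{equation}\label{eq:DR}
[\sigma H]_{t_1}^{t_2}-\int_{t_1}^{t_2}(\dot\sigma H+\sigma\Theta_h)\,dt
=\frac1h\int_{t_1}^{t_2-h}\sigma\lambda E_h\,dt+o(1).
\end{equation}
Under any of $(R1)$--$(R3)$, the left-hand side tends to zero. If $V$ merely has one-sided limits at $t_2$, both assertions hold with $(\sigma H)(t_2)$ replaced by a number independent of $t_1$ and $h$.
\end{theorem}

\begin{proof}
For $W=(w_0,\dots,w_m)$ define
\[
F(t,W)=\sigma(t)\bigl(\lambda(t)L(t,X(t),W,z(t))-p(t)\cdot w_0\bigr).
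\]
Put $f(t)=F(t,V(t))=\sigma H$ and $\pi(t)=F_W(t,V(t))$. We have $\dot\lambda L+\lambda L_z\dot z=0$, and \eqref{eq:EL} gives $\sum_j\theta_h^j(t+\tau_j)=\dot p\cdot v+p\cdot D_hv$. Hence
\begin{equation}\label{eq:F}
F_t(t,V(t))+\pi\cdot D_hV=\dot\sigma H+\sigma\Theta_h\quad\text{a.e.\ on }I.
\end{equation}
Under $(R1)$, $D_hV\to\dot V$ in $L^1$, and the ordinary chain rule shows that the left-hand side of \eqref{eq:DR} tends to zero.

Now let $L\in C^2$. For $W$ in a bounded set, $F$ and $F_W$ are uniformly Lipschitz in $t$, and $F_t$ is uniformly Lipschitz in $W$. Changing first $W$ and then $t$, we find
\begin{align*}
f(t+h)-f(t)={}&\tfrac12\bigl(\pi(t)+\pi(t+h)\bigr)\cdot\Delta(t)+\sigma\lambda E_h(t)
+\int_t^{t+h}F_t(s,V(s))\,ds\\
&+O\Bigl(h|\Delta(t)|+\int_t^{t+h}|V(t+h)-V(s)|\,ds\Bigr).
\end{align*}
Divide by $h$ and integrate over $[t_1,t_2-h]$. The last term contributes $o(1)$, because translation is continuous in $L^1$. Since $2hD_hV(t)=\Delta(t)+\Delta(t-h)$, we obtain
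\begin{multline*}
\frac1h\int_{t_2-h}^{t_2}\bigl(f+\tfrac12\pi\cdot\Delta\bigr)dt
-\frac1h\int_{t_1}^{t_1+h}\bigl(f(t)-\tfrac12\pi(t)\cdot\Delta(t-h)\bigr)dt\\
=\int_{t_1}^{t_2}\bigl(F_t(t,V)+\pi\cdot D_hV\bigr)dt
+\frac1h\int_{t_1}^{t_2-h}\sigma\lambda E_h\,dt+o(1).
\end{multline*}
At Lebesgue points the two averages tend to $f(t_2)$ and $f(t_1)$. The first average also converges if $V$ has one-sided limits at $t_2$. Together with \eqref{eq:F}, this proves \eqref{eq:DR}. Expression \eqref{eq:E} is the error of the trapezoidal rule for $\int_0^1L_V(V+s\Delta)\cdot\Delta\,ds$. It is zero under $(R2)$ and $O(|\Delta|^3)$ under $(R3)$.
\end{proof}

We now allow the transformations to act on $z$ as well, by $\bar z=z+\epsilon\zeta+o(\epsilon)$. Along the trajectory, $\sigma$, $\xi$ and $\zeta$ are assumed Lipschitz on $[a,b]$, and $\sigma$, $\xi$ also on $[a-\tau,a)$. A jump at $a$ is allowed, so that the convention of \cite{SMT} is included.

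\begin{definition}[Invariance with time delays]
The problem is invariant along $x$ if the expression
\begin{align*}
\mathcal I_h={}&\sigma L_t+L\dot\sigma+L_z\zeta-\dot\zeta
+\sum_{j=0}^mL_{x_j}\cdot\bigl(\xi_j+(\sigma-\sigma_j)v_j\bigr)\\
&+\sum_{j=0}^mL_{v_j}\cdot\bigl(\dot\xi_j-\dot\sigma_jv_j+(\sigma-\sigma_j)D_hv_j\bigr)
\end{align*}
tends to zero in $L^1(a,b)$.
\end{definition}

\begin{remark}\label{rem:inv}
For $x\in C^2$, the limit of $\mathcal I_h$ is the derivative at $\epsilon=0$ of $\bar L\,d\bar t/dt-d\bar z/dt$, where the delayed arguments of the transformed Lagrangian $\bar L$ are taken at the times $\bar t-\tau_j$. For $m=1$ and $\zeta=0$ this is the notion of \cite{SMT}. The infinitesimal identity used there omits the terms in $\sigma-\sigma_1$, whose sum vanishes under \eqref{eq:extra}. If $\sigma_j=\sigma$ for all $j$, then $\mathcal I_h$ does not depend on $h$. In particular, an autonomous problem is invariant under time translations ($\sigma=1$, $\xi=0$, $\zeta=0$) along every trajectory.
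\end{remark}

Define
\begin{gather*}
\phi_h^j=G^j\cdot(\xi_j-\sigma_jv_j)+P^j\cdot(\dot\xi_j-\dot\sigma_jv_j-\sigma_jD_hv_j),\\
\C=p\cdot\xi+\sigma H-\lambda\zeta,\qquad
M_h(t)=\sum_{j=1}^m\int_t^{t+\tau_j}\phi_h^j(s)\,ds,\qquad J_h=\C-M_h.
\end{gather*}
Thus $\C$ is the local quantity and $M_h$ is the regularized memory term. Under $(R1)$, $\phi_h^j$ converges in $L^1$ to the function $\phi^j$ obtained by writing $\dot v_j$ for $D_hv_j$. In the other cases, the convergence of $M_h$ is part of what has to be proved.

\begin{theorem}[Noether's first theorem with time delays]\label{thm:N}
Let $x$ be an extremal on $I$ along which the problem is invariant. Assume one of $(R1)$--$(R3)$, or that $\sigma=0$ on $I$.
\begin{enumerate}
\item For all Lebesgue points $t_1,t_2\in I$ of $V$, we have $J_h(t_2)-J_h(t_1)\to0$.
\item If $I=[a,b]$ and $v$ has one-sided limits at the points $b-\tau_j$, then $M=\lim M_h$ exists at every Lebesgue point of $V$ in $[a,b]$, and
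\[
J=p\cdot\xi+\sigma H-\lambda\zeta-M
\]
has the same value at all these points.
\end{enumerate}
In particular, if $I=[a,b]$, $L\in C^{2,1}_{\rm loc}$ and $x\in C^{1,\alpha}$ with $\alpha>1/3$, then $J(t)=\C(b)$ for every $t\in[a,b]$.
\end{theorem}

\begin{proof}
The function $M_h$ is Lipschitz, with $\dot M_h(t)=\sum_{j=0}^m(\phi_h^j(t+\tau_j)-\phi_h^j(t))$. By \eqref{eq:EL} and the definitions, a.e.\ on $I$,
\begin{align*}
\sum_{j=0}^m\phi_h^j(t+\tau_j)&=(p\cdot\xi)'-\dot\sigma\,p\cdot v-\sigma\sum_{j=0}^m\theta_h^j(t+\tau_j),\\
\lambda\mathcal I_h&=\sum_{j=0}^m\phi_h^j+\sigma\Bigl(\lambda L_t+\sum_{j=0}^m\theta_h^j\Bigr)
+\dot\sigma\lambda L-(\lambda\zeta)'.
\end{align*}
Therefore
\begin{equation}\label{eq:id}
\dot M_h+\lambda\mathcal I_h=(p\cdot\xi-\lambda\zeta)'+\dot\sigma H+\sigma\Theta_h.
\end{equation}
Integrate over $[t_1,t_2]$. Invariance and Theorem~\ref{thm:DR} give the first assertion, and that theorem is not needed when $\sigma=0$. For the second assertion take $t_2=b$, where $M_h(b)=0$. The last part of Theorem~\ref{thm:DR} shows that $\C(t_1)-M_h(t_1)$ converges to a number independent of $t_1$. This number is $\C(b)$ if $b$ is a Lebesgue point.
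\end{proof}

\begin{corollary}[Exact defect]
Let $L\in C^2$, and let $x$ be any extremal on $I$ along which the problem is invariant. For Lebesgue points $t_1<t_2$ of $V$ in $I$,
\[
J_h(t_2)-J_h(t_1)=\frac1h\int_{t_1}^{t_2-h}\sigma\lambda E_h\,dt+o(1).
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:DR} with \eqref{eq:id}, whose derivation used none of $(R1)$--$(R3)$.
\end{proof}

\begin{corollary}[Cf.\ \cite{SMT}]
Let $m=1$. Let $x\in C^2$ be an extremal on $[a,b-\tau]$ and on $[b-\tau,b]$ along which the problem is invariant. Then $\C$ is constant on each of these intervals if and only if $\phi^1=0$ a.e. In particular, Theorem~\ref{thm:old} holds.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:N} gives $\dot\C(t)=\phi^1(t+\tau)-\phi^1(t)$ on both intervals. Since $\phi^1=0$ beyond $b$, this vanishes a.e.\ if and only if $\phi^1$ does. Moreover, $\phi^1$ is the second expression in \eqref{eq:extra} minus $\sigma_1$ times the first. Now use Remark~\ref{rem:inv}.
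\end{proof}

Our last result shows that the exponent in Theorem~\ref{thm:N} cannot be lowered, even for polynomial Lagrangians. It concerns triples of delays such that
\begin{equation}\label{eq:D}
\inf_{g\in\Z^3\setminus\{0\}}|g|^2\log^2(2|g|)\,|g_1\tau_1+g_2\tau_2+g_3\tau_3|>0.
\end{equation}
Here and below, integer vectors carry the maximum norm. Almost every triple satisfies \eqref{eq:D}, by the Borel--Cantelli lemma and the convergence of $\sum|g|^{-3}\log^{-2}(2|g|)$. So does $(1,\sqrt[3]2,\sqrt[3]4)$, because a nonzero algebraic integer has norm at least one in absolute value.

\begin{theorem}[Optimality of the exponent $1/3$]\label{thm:sharp}
There are an integer $N$ and a cubic polynomial $L=L(v_0,v_1,v_2,v_3)$ on $(\R^N)^4$ with the following property. Let $0<\tau_1<\tau_2<\tau_3=\tau$ satisfy \eqref{eq:D}, and let $[a,b]=[-3\tau,5\tau]$. Then there is an extremal $x$ on $[a,b]$ such that:
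\begin{enumerate}
\item $x\in C^{1,\alpha}$ for every $\alpha<1/3$;
\item $v$ is constant for $t\le-\tau$ and for $t\ge3\tau$, and $P^1,P^2,P^3$ vanish there;
\item for time translations and every $h$, $J_h=0$ on $[a,a+\tau]$ and $J_h=1$ on $[b-\tau,b]$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the class $C^{2,1}$ of $(R3)$, Whitney's method \cite{Whitney} also excludes $\alpha=1/3$, for any delays. Take an arc $v$ in some $\R^N$ with $|v(t)-v(s)|\asymp|t-s|^{1/3}$ \cite{Assouad}. The extension theorem \cite[Chapter~VI]{Stein} gives $L=L(v_0)$ of class $C^{2,1}$ with $L(v(t))=t$ and with vanishing first and second derivatives on the arc. Then $p=0$ and $J=t$. For smooth Lagrangians, we make no claim of optimality at $\alpha=1/3$ or with fewer than three delays. We also do not claim that the extremal of Theorem~\ref{thm:sharp} is a minimizer.
\end{remark}

\section{An extremal that does not conserve energy}
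\label{sec:sharp}

We prove Theorem~\ref{thm:sharp}. The Lagrangian will be built from affine constraints that can be switched on and off. These pass one unit of work to ever finer scales by two operations. The first splits a profile into two shorter ones. The second merges translates of a profile, which frees enough room to go on splitting with finitely many variables.

Rescaling the argument of $v$, we assume $\tau_3=1$. Put $\T=\R/\Z$ and $\omega=(\tau_1,\tau_2)$. Two points of $\T$ are \emph{neighbors} if they differ by $\pm\tau_1$ or $\pm\tau_2$. Let
\[
R_n=2^{n^2},\qquad \eta_n=n^{-5}R_n^{-2},
\]
and let $r_n$ be the largest power of two not exceeding $R_n^2\eta_{n-1}$. By \eqref{eq:D}, we can fix $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:sep}
\operatorname{dist}(g\cdot\omega,\Z)>100\eta_n\qquad(g\in\Z^2,\ 0<|g|\le10R_n).
\end{equation}
We take $n_0$ so large that also $\eta_n<1/100$, $\eta_{n+1}\le\eta_n/2$, $R_{n+1}\ge20R_n$, $r_{n+1}\ge2$ and $R_n\ge2(n+1)^2$ for $n\ge n_0$. Define
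\[
k_n=\sum_{n_0<j\le n}\log_2r_j,\qquad K_n=\sum_{n_0\le j<n}R_j.
\]
Since $\log_2r_j=4j-2+O(\log j)$ and $\log_2r_j\le4j-2$, we have
\begin{equation}\label{eq:k}
k_n=2n^2+O(n\log n),\qquad k_n\le K_n,\qquad n^2=o(K_n).
\end{equation}

The first lemma finds places for the two operations. It uses the familiar device of Rokhlin towers at widely separated scales. It also uses planar duality \cite[Chapter~2]{Kesten}, in the following form. Let each site of $\Z^2$ be blocked or free. Define clusters of blocked sites by allowing diagonal steps, and free paths by nearest-neighbor steps. If no blocked cluster joins the top and bottom of a rectangle, a free path in the rectangle joins its left and right sides. If no blocked cluster crosses a square annulus, the annulus contains a free circuit around its hole.

\begin{lemma}[Placement]\label{lem:place}
There are points $u_n^l\in\T$ ($n\ge n_0$, $0\le l\le R_n$), with $u_{n_0}^0=0$, and sets $A_n\subset[0,\eta_{n-1}]$, $\Gamma_n\subset\T$ ($n>n_0$), such that:
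\begin{enumerate}
\item[(a)] $A_n$ contains $0$ and consists of $r_n$ points at mutual distances at least $100\eta_n$;
\item[(b)] $u_n^l$ and $u_n^{l+1}$ are neighbors;
\item[(c)] $\Gamma_n$ is connected for the neighbor relation, has at most $25R_n^2$ points, and contains $u_n^0$ and $u_{n-1}^{R_{n-1}}+A_n$;
\item[(d)] the closed arcs of radius $4\eta_n$ about the points $u_n^l$, for all $n$ and $l$, are pairwise disjoint. So are the closed arcs of radius $4\eta_n$ about the points of $\Gamma_n$, for all $n$ of a given parity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(R)=\{g\in\Z^2:|g|\le R\}$. We shall choose points $t_n\in\T$, and place $\Gamma_n$ and $u_n^0,\dots,u_n^{R_n}$ in
\[
Z_n=t_n+S(2R_n)\cdot\omega.
\]
Let $B_n$ be the union, over $n_0\le j\le n$, of the closed $10\eta_j$-neighborhoods of the sets $Z_j$.

We claim that, for any choice of the $t_j$ and any $t\in\T$, the clusters of $\{g:t+g\cdot\omega\in B_n\}$ have diameter at most $5R_n$. The neighborhood of $Z_n$ contributes the squares $g+S(2R_n)$ for which $t+g\cdot\omega$ is within $10\eta_n$ of $t_n$. By \eqref{eq:sep}, these squares are more than $6R_n$ apart. This proves the claim for $n=n_0$. For $n>n_0$, the older clusters have diameter at most $5R_{n-1}$ by induction. So a new cluster contains at most one such square, and its diameter is at most $4R_n+2(5R_{n-1}+1)\le5R_n$.

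We now construct, by induction, infinite self-avoiding paths $(u_n^l)_{l\ge0}$ that avoid $B_{n-1}$, where $B_{n_0-1}=\emptyset$. Start with $t_{n_0}=0$ and $u_{n_0}^l=l\tau_1$. Let $n>n_0$. By averaging, some arc of length $\eta_{n-1}$ contains $r_n$ points of $S(R_n)\cdot\omega$. Choose $t_n$ so that translation by $t_n$ takes the first of them to $u_{n-1}^{R_{n-1}}$. The translated points form a set $u_{n-1}^{R_{n-1}}+A_n$, and (a) follows from \eqref{eq:sep}.

Call $g$ blocked if $t_n+g\cdot\omega\in B_{n-1}$. Blocked clusters have diameter at most $R_n/4$. Hence $S(2R_n)\setminus S(R_n)$ contains a free circuit around $S(R_n)$. Also, each rectangle $[-R,R]\times[-R_n,R_n]$, $R>R_n$, has a free left--right crossing, which passes through $S(R_n)$. By K\"onig's lemma, there is an infinite free self-avoiding path $(g^l)$ with $g^0\in S(R_n)$. Put $u_n^l=t_n+g^l\cdot\omega$. Then (b) holds, and $u_n^l\in Z_n$ for $l\le R_n$.

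For $d\in A_n$, the path $(u_{n-1}^l+d)_{l\ge R_{n-1}}$ is the image, under $g\mapsto t_n+g\cdot\omega$, of an infinite self-avoiding lattice path starting in $S(R_n)$. Since $d\le\eta_{n-1}$, it stays at distance more than $9\eta_j$ from $Z_j$ for $j\le n-2$. Follow each of these lattice paths, and also $(g^l)$, until it first meets the circuit. Let $\Gamma_n$ be the image of the union of these segments and the circuit. Then $\Gamma_n\subset Z_n$, and (c) holds.

Distinct points of $Z_n$ are more than $100\eta_n$ apart. The points $u_n^l$ are at distance more than $10\eta_j$ from $Z_j$ for $j<n$, and $\Gamma_n$ is at distance more than $9\eta_j$ from $Z_j$ for $j\le n-2$. This proves (d).
\end{proof}

Next we define the profiles. Let $c$ be the distribution function of $\sum_{n>n_0}d_n$, where the $d_n$ are independent and uniformly distributed on $A_n$. The law of this sum gives mass $2^{-k_n}$ to each of the $2^{k_n}$ intervals
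\begin{equation}\label{eq:basic}
d_{n_0+1}+\dots+d_n+[0,2\eta_n].
\end{equation}
By (a), these intervals are at least $96\eta_n$ apart. If $\eta_n\le\rho<\eta_{n-1}$, an interval of length $\rho$ therefore has mass at most $3\rho/(\eta_n2^{k_n})$, which is $\rho^{1-o(1)}$ by \eqref{eq:k}. So $c$ is H\"older continuous with every exponent below one. Also, $c=0$ on $(-\infty,0]$ and $c=1$ on $[2\eta_{n_0},\infty)$.

For $k\ge0$ and $0\le i<2^k$, put $c_{k,i}=2^kc-i$, and let $I_{k,i}$ be the closure of the interval $\{0<c_{k,i}<1\}$. Let $\delta_k=\eta_j$, where $j\ge n_0$ is the least index with $k_j\ge k$. The sequence $\delta_k$ is nonincreasing, and $\delta_k=2^{-k+o(k)}$. For fixed $k$, the intervals $I_{k,i}$ are at least $96\delta_k$ apart, by \eqref{eq:basic}. Define
\begin{gather*}
\chi_{k,i}=\bigl(1-\operatorname{dist}(\cdot,I_{k,i})/\delta_k\bigr)_+,\qquad
\psi_{k,i}=\min\bigl\{1,\bigl(2-\operatorname{dist}(\cdot,I_{k,i})/\delta_k\bigr)_+\bigr\},\\
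Y_{k,i}=\psi_{k,i}\,(1,c_{k,i}),\qquad \Pi_{k,i}=\chi_{k,i}\,(-c_{k,i},1).
\end{gather*}
For fixed $k$, the functions $\psi_{k,i}$ have disjoint supports, and $0\le c_{k,i}\le1$ on the support of $\psi_{k,i}$. One may think of $Y_{k,i}$ as a displacement and of $\Pi_{k,i}$ as the force that acts on it. For $k\ge k_n$ set
\[
Y_k^n=2^{-k/3}\sum_{0\le i<2^{k-k_n}}Y_{k,i},\qquad
\Pi_k^n=2^{k_n-2k/3}\sum_{0\le i<2^{k-k_n}}\Pi_{k,i}.
\]
Both are supported in $[-4\eta_n,4\eta_n]$. For $\nu=0,1$, let $T_\nu$ be the linear map $(y^1,y^2)\mapsto(y^1,2y^2-\nu y^1)$.

\begin{lemma}[Splitting and merging]\label{lem:prof}
The profiles have the following properties.
\begin{enumerate}
\item[(a)] $T_\nu Y_{k,i}=Y_{k+1,2i+\nu}$ on the support of $\Pi_{k+1,2i+\nu}$, and
\[
\Pi_{k,i}=\frac12\sum_{\nu=0}^1T_\nu^{\top}\Pi_{k+1,2i+\nu}
+\sum_{\mu\in\{0,\frac12,1\}}\beta_{k,i}^\mu\,(-\mu,1),
\]
where the $\beta_{k,i}^\mu$ are scalar functions such that $Y_{k,i}=(1,\mu)$ wherever $\beta_{k,i}^\mu\ne0$.
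\item[(b)] If $n>n_0$ and $k\ge k_n$, then
\[
Y_k^{n-1}=\sum_{d\in A_n}Y_k^n(\cdot-d),\qquad
\Pi_k^{n-1}=\frac1{r_n}\sum_{d\in A_n}\Pi_k^n(\cdot-d).
\]
\item[(c)] For fixed $0<\gamma<1$, the $C^\gamma$ norms of $Y_{k,i}$, $\Pi_{k,i}$ and $\beta_{k,i}^\mu$, and of their sums over any set of indices $i$, are uniformly at most $2^{\gamma k+o(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $c_{k+1,2i+\nu}=2c_{k,i}-\nu$, and $\psi_{k,i}=\psi_{k+1,2i+\nu}=1$ on the support of $\chi_{k+1,2i+\nu}$. This gives the first identity, and also
\[
\tfrac12T_\nu^\top\Pi_{k+1,2i+\nu}=\chi_{k+1,2i+\nu}\,(-c_{k,i},1).
\]
The function $\beta=\chi_{k,i}-\chi_{k+1,2i}-\chi_{k+1,2i+1}$ vanishes on $I_{k+1,2i}\cup I_{k+1,2i+1}$. The complement of this union has three components. Where $\beta\ne0$, we have $\psi_{k,i}=1$, and $c_{k,i}$ equals $0$, $\frac12$ or $1$ according to the component. Let $\beta_{k,i}^\mu$ be the restriction of $\beta$ to the corresponding component, extended by zero.

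(b) Let $d$ be the element of $A_n$ with exactly $j$ smaller elements. Then $c(d+s)=j2^{-k_n}+c(s)$ for $|s|\le4\eta_n$. Hence, for $i<2^{k-k_n}$, translation by $d$ takes the profiles with index $(k,i)$ to those with index $(k,i+j2^{k-k_n})$.

(c) The functions $\chi_{k,i}$, $\psi_{k,i}$ and $\beta_{k,i}^\mu$ are uniformly bounded, with Lipschitz constants at most $2^{k+o(k)}$. In $Y_{k,i}$ and $\Pi_{k,i}$ we may replace $c_{k,i}$ by its truncation to $[0,1]$. For any $\gamma<\gamma'<1$, the increment of this truncation over a length $\rho$ is at most
\[
\min\{1,C_{\gamma'}2^k\rho^{\gamma'}\}\le(C_{\gamma'}2^k)^{\gamma/\gamma'}\rho^\gamma.
\]
Since $\gamma'$ can be taken arbitrarily close to one, the bound follows for each $i$. Summing functions with disjoint supports costs at most a factor of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The Lagrangian.} Let $U=(q,y,w^0,w^1)$, with $q\in\R$ and $y,w^0,w^1\in\R^2$. Let $\mathcal L$ be the finite list of the scalar components of
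\begin{gather}
q(t),\qquad q(t)-1,\qquad q(t)-y^2(t),\qquad y^1(t)-1,\label{eq:c1}\\
T_\nu y(t-\tau_i)-2^{1/3}y(t-\tau_j),\qquad(-\mu,1)\cdot y(t),\label{eq:c2}\\
w^\nu(t-\tau_i)-w^\nu(t-\tau_j),\qquad w^\nu(t-\tau_i)-y(t-\tau_j),\label{eq:c3}
\end{gather}
where $0\le i,j\le3$, $\nu\in\{0,1\}$ and $\mu\in\{0,\frac12,1\}$. Each $\Lambda\in\mathcal L$ is an affine function of the four values $U(t-\tau_j)$. We write $\Lambda[U](t)$ for its value and $\Lambda'$ for its linear part. The components of the velocity $v$ are those of $U$, together with two scalars $e_\Lambda,\tilde e_\Lambda$ for each $\Lambda$. We take
\begin{equation}\label{eq:L}
L=q(t)-\sum_{\Lambda\in\mathcal L}e_\Lambda(t)\,\tilde e_\Lambda(t)\,\Lambda[U](t).
\end{equation}
This is a cubic polynomial in $V$, with coefficients independent of the delays.

\smallskip
\emph{The function $U$.} Represent the points of $\T$ in $[0,1)$, and put
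\[
q=c,\qquad
y=\sum_{n\ge n_0}\sum_{l=0}^{R_n}Y_{K_n+l}^n(\cdot-u_n^l),\qquad
w^\nu=\sum_{\substack{n>n_0\\ n\equiv\nu\ (\mathrm{mod}\ 2)}}\ \sum_{u\in\Gamma_n}Y_{K_n}^n(\cdot-u).
\]
By Lemma~\ref{lem:place}(d), for $|s|\le4\eta_n$ we have
\begin{equation}\label{eq:read}
y(u_n^l+s)=Y_{K_n+l}^n(s),\qquad
w^\nu(u+s)=Y_{K_n}^n(s)\quad(u\in\Gamma_n,\ \nu\equiv n).
\end{equation}
Fix $0<\alpha<1/3$. Lemma~\ref{lem:prof}(c) gives $\|Y_k^n\|_{C^\alpha}\le2^{(\alpha-1/3)k+o(k)}$. Each $k$ occurs at most twice in the series for $y$, and $\#\Gamma_n\le2^{o(K_n)}$. Hence the series converge in $C^\alpha$.

\smallskip
\emph{The multipliers.} We shall find bounded functions $m_\Lambda\in C^{2\alpha}$, independent of $\alpha$, such that
\begin{equation}\label{eq:mult}
m_\Lambda\Lambda[U]=0,\qquad
\int_\R\hat q\,dt=\sum_{\Lambda}\int_\R m_\Lambda\,\Lambda'[\hat U]\,dt
\end{equation}
for all continuous, compactly supported $\hat U=(\hat q,\hat y,\hat w^0,\hat w^1)$. Call a functional of $\hat U$ a \emph{reaction} if it is a finite sum of terms $\int m\Lambda'[\hat U]\,dt$ with $m\Lambda[U]=0$. Set
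\[
\Phi_n^l=\int\Pi_{K_n+l}^n(s)\cdot\hat y(u_n^l+s)\,ds.
\]
We show that the successive differences in the sequence
\[
\textstyle\int\hat q\,dt,\quad \Phi_{n_0}^0,\ \dots,\ \Phi_{n_0}^{R_{n_0}},\quad \Phi_{n_0+1}^0,\ \dots
\]
are reactions. Note that neighbors $u,u'\in[0,1)$ satisfy $u-u'=\tau_j-\tau_i$ for some $i,j$, because $\tau_0=0$ and $\tau_3=1$. The same is true if $u-u'\in\{0,\pm1\}$. In these cases $u+s=t-\tau_i$ and $u'+s=t-\tau_j$, where $t=u+s+\tau_i$. So the expressions in \eqref{eq:c2} and \eqref{eq:c3} can compare values at $u+s$ and $u'+s$.

First, with $\chi=\chi_{0,0}$,
\[
\int\hat q\,dt-\Phi_{n_0}^0=\int\bigl((1-\chi)\hat q+\chi(\hat q-\hat y^2)+\chi c\,\hat y^1\bigr)dt.
\]
Where $\chi\ne0$ we have $y=(1,q)$. The set where $\chi\ne1$ consists of two half-lines, on which $q=0$ and $q=1$, respectively. This is therefore a reaction for \eqref{eq:c1}, with multipliers in $C^{2\alpha}$.

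Second, let $l<R_n$, $k=K_n+l$, $u=u_n^l$ and $u'=u_n^{l+1}$. By Lemma~\ref{lem:prof}(a),
\begin{multline*}
\Phi_n^l-\Phi_n^{l+1}=2^{k_n-2k/3}\sum_{i<2^{k-k_n}}\int\Bigl[
\sum_\mu\beta_{k,i}^\mu(s)\,(-\mu,1)\cdot\hat y(u+s)\\
+\frac12\sum_\nu\Pi_{k+1,2i+\nu}(s)\cdot\bigl(T_\nu\hat y(u+s)-2^{1/3}\hat y(u'+s)\bigr)\Bigr]ds.
\end{multline*}
By the same lemma and \eqref{eq:read}, $(-\mu,1)\cdot y(u+s)=0$ where $\beta_{k,i}^\mu(s)\ne0$, and $T_\nu y(u+s)=2^{1/3}y(u'+s)$ where $\Pi_{k+1,2i+\nu}(s)\ne0$. So this is a reaction for \eqref{eq:c2}.

Third, let $n>n_0$, $k=K_n$ and $u=u_{n-1}^{R_{n-1}}$. By Lemma~\ref{lem:prof}(b),
\[
\Phi_{n-1}^{R_{n-1}}-\Phi_n^0=\frac1{r_n}\sum_{d\in A_n}\int\Pi_k^n(s)\cdot
\bigl(\hat y(u+d+s)-\hat y(u_n^0+s)\bigr)ds.
\]
For each $d$, choose a self-avoiding path $o_0,\dots,o_\ell$ in $\Gamma_n$ from $u+d$ (mod $1$) to $u_n^0$. With $\nu\equiv n$ (mod $2$), write the difference in the integrand as the sum of the successive differences of
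\[
\hat y(u+d+s),\quad\hat w^\nu(o_0+s),\ \dots,\ \hat w^\nu(o_\ell+s),\quad\hat y(u_n^0+s).
\]
If the hats are removed and $|s|\le4\eta_n$, all these values equal $Y_k^n(s)$. This follows from \eqref{eq:read}, Lemma~\ref{lem:prof}(b) and Lemma~\ref{lem:place}(a). So we obtain a reaction for \eqref{eq:c3}, with $O(r_nR_n^2)\le2^{o(k)}$ terms.

In the second and third cases $k\ge K_n$, so that $k_n=o(k)$ by \eqref{eq:k}. By Lemma~\ref{lem:prof}(c), the multipliers that arise at level $k$ have total $C^{2\alpha}$ norm at most
\[
2^{(2\alpha-2/3)k+o(k)}.
\]
This is summable in $k$. Let $m_\Lambda$ be the sum of all the multipliers attached to $\Lambda$. Since $\Phi_n^0=O(2^{k_n-2K_n/3})\to0$, adding up the reactions proves \eqref{eq:mult}. The multipliers of $q$ and $q-1$ are constant on each of $(-\infty,-1]$ and $[3,\infty)$. All the others vanish there.

\smallskip
\emph{The extremal.} Put $e_\Lambda=|m_\Lambda|^{1/2}$ and $\tilde e_\Lambda=\operatorname{sgn}(m_\Lambda)|m_\Lambda|^{1/2}$. These functions belong to $C^\alpha$, and their product is $m_\Lambda$. This defines $v$. Let $x$ be a primitive of $v$, and let $z$ be a primitive of $L$ along $x$. The first two assertions of the theorem follow, because $q$ and $q-1$ contain no delayed variable.

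We have $\lambda=1$ and $G^j=0$. The components of $p$ conjugate to $e_\Lambda$ and $\tilde e_\Lambda$ are $-\tilde e_\Lambda\Lambda[U]$ and $-e_\Lambda\Lambda[U]$, and they vanish by the first identity in \eqref{eq:mult}. The second identity says that the components conjugate to $U$ vanish too. The truncation of $P^j$ outside $[a,b]$ has no effect on this, since $P^1,P^2,P^3$ vanish outside $(-1,3)$. Thus $p=0$, and $x$ is an extremal on $[a,b]$.

For time translations, \eqref{eq:L} and \eqref{eq:mult} give $\C=H=L=c$. The integrands of $M_h$ vanish outside $(-1,3)$. Hence $J_h=c=0$ on $[-3,-2]$, and $J_h=c=1$ on $[4,5]$.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

In both examples $m=1$, $\tau=1$, $[a,b]=[0,2]$, and the symmetry is time translation. We first return to the problem of \cite{SMT}:
\[
\dot z(t)=\dot x(t-1)^2+z(t),\qquad z(0)=0,\qquad x(2)=1,\qquad x(t)=-t\ \text{ on }[-1,0].
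\]
For any $k\in\R$, take $x(t)=k(e^t-1)$ on $[0,1]$, and continue it smoothly to $x(2)=1$. This is an extremal on $[0,1]$ and on $[1,2]$, with a corner at $0$ unless $k=-1$. The first equation in \eqref{eq:extra} forces $k=0$, whereas $(R2)$ holds for every $k$. For $0<t<1$ we have $\lambda=e^{-t}$, $z=e^t-1$ and $p=2k/e$, so that
\[
\C=1-2k^2e^{t-1},\qquad
M=-\frac{k^2-1}{e}-\int_0^t2k^2e^{s-1}ds,\qquad
J=1-\frac{1+k^2}{e}.
\]
The first term of $M$ comes from the corner. For $k\ne0$, the quantity $J$ is constant on $(0,1)$ and $\C$ is not. For $k=0$, the trajectory is an extremal on all of $[0,2]$. In that case \cite{SMT} finds the two values $\C=1$ and $\C=1-e^{-1}$ on the two intervals, while $J=1-e^{-1}$ on both.

The memory term is also needed along minimizers. Consider
\[
\dot z(t)=\tfrac12\dot x(t)^2+x(t-1)-z(t),
\]
and let $v(t)=e-e^{2-t}$ for $t\le1$ and $v(t)=0$ for $t\ge1$. Then $\lambda=e^t$, and $p=e^tv$ satisfies \eqref{eq:EL} on $[0,2]$, with $p(2)=0$. Since $z(2)$ is a convex functional of $x$, a primitive of $v$ is a minimizer for its own initial data, even when $x(2)$ is free. On $(1,2)$ we have $\dot\C=e^tv(t-1)\ne0$, so the local quantity in \cite[Corollary~3.13]{SMT2} is not conserved. Theorem~\ref{thm:N} gives instead the constant of motion
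\[
J(t)=e^t\Bigl(x(t-1)-z(t)-\tfrac12\dot x(t)^2\Bigr)+\int_t^{\min\{t+1,2\}}e^s\dot x(s-1)\,ds,
\qquad t\in[0,2].
\]

\begin{thebibliography}{99}

\bibitem{Assouad}
P. Assouad, Plongements lipschitziens dans $\R^n$,
\emph{Bull. Soc. Math. France} \textbf{111} (1983), 429--448.

\bibitem{CET}
P. Constantin, W. E and E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation,
\emph{Comm. Math. Phys.} \textbf{165} (1994), 207--209.

\bibitem{DKM}
V. A. Dorodnitsyn, R. V. Kozlov and S. V. Meleshko, Symmetries and first integrals for variational ODEs with delay, arXiv:2303.09102.

\bibitem{DR}
J. Duchon and R. Robert, Inertial energy dissipation for weak solutions of incompressible Euler and Navier--Stokes equations,
\emph{Nonlinearity} \textbf{13} (2000), 249--255.

\bibitem{ER}
M. Errami and F. Russo, $n$-covariation, generalized Dirichlet processes and calculus with respect to finite cubic variation processes,
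\emph{Stochastic Process. Appl.} \textbf{104} (2003), 259--299.

\bibitem{FOT}
G. S. F. Frederico, T. Odzijewicz and D. F. M. Torres, Noether's theorem for nonsmooth extremals of variational problems with time delay, arXiv:1212.4932.

\bibitem{FT}
G. S. F. Frederico and D. F. M. Torres, Noether's symmetry theorem for variational and optimal control problems with time delay,
\emph{Numer. Algebra Control Optim.} \textbf{2} (2012), 619--630.

\bibitem{GG}
B. Georgieva and R. Guenther, First Noether-type theorem for the generalized variational principle of Herglotz,
\emph{Topol. Methods Nonlinear Anal.} \textbf{20} (2002), 261--273.

\bibitem{GMS}
P. Gwiazda, M. Mich\'alek and A. \'Swierczewska-Gwiazda, A note on weak solutions of conservation laws and energy/entropy conservation, arXiv:1706.10154.

\bibitem{HL}
C. Heredia and J. Llosa, Non-local Lagrangian mechanics: Noether theorem and Hamiltonian formalism, arXiv:2105.10442.

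\bibitem{Herglotz}
G. Herglotz, \emph{Ber\"uhrungstransformationen}, Lectures at the University of G\"ottingen, 1930.

\bibitem{Kesten}
H. Kesten, \emph{Percolation Theory for Mathematicians}, Birkh\"auser, Boston, 1982.

\bibitem{Kupka}
I. Kupka, Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds,
\emph{Proc. Amer. Math. Soc.} \textbf{16} (1965), 954--957.

\bibitem{RV}
F. Russo and P. Vallois, Forward, backward and symmetric stochastic integration,
\emph{Probab. Theory Related Fields} \textbf{97} (1993), 403--421.

\bibitem{SMT}
S. P. S. Santos, N. Martins and D. F. M. Torres, Variational problems of Herglotz type with time delay: DuBois--Reymond condition and Noether's first theorem, arXiv:1501.04873.

\bibitem{SMT2}
S. P. S. Santos, N. Martins and D. F. M. Torres, Higher-order variational problems of Herglotz type with time delay, arXiv:1603.04034.

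\bibitem{Stein}
E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{Whitney}
H. Whitney, A function not constant on a connected set of critical points,
\emph{Duke Math. J.} \textbf{1} (1935), 514--517.

\end{thebibliography}

\end{document}
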